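# Uniformly Efficient Gibbs Sampling of Inverse Gamma Stochastic Volatilities Given the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

León-González (2019) showed that in inverse gamma stochastic volatility models with $n>1$ degrees of freedom, the whole volatility path can be drawn from gamma and Poisson distributions given suitable auxiliary variables. This paper gives an augmentation with the same property for every $n>0$, and proves that it is uniformly efficient. With the parameters held fixed, the resulting Gibbs sampler has a spectral gap of at least $1/40000$, whatever the sample size, parameter values and data. The bound is $1/235$ when $n\ge3$. An iteration has expected cost linear in the sample size and involves no truncation or tuning. Neither of the two earlier Gibbs samplers admits such a bound over its whole parameter space. The proof rests on a dimension-free Poincaré inequality for the posterior of the log-volatilities, which is not log-concave.

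JEL: C11, C15

Keywords: Data Augmentation, Spectral Gap, Autoregressive Gamma Process, Poincaré Inequality.

## 1 Introduction

Bayesian estimation of a stochastic volatility model requires simulating $T$ strongly dependent latent variables, one per observation. For the log-normal model, Kim et al. (1998) draw them in one block after approximating the likelihood by a normal mixture. Chan (2026) obtains exact independent draws by rejection when the state is scalar with Gaussian dynamics. At the grid size he recommends, this costs $O(T^2)$ to set up and $O(T^{3/2})$ per proposal.

In inverse gamma models the precision follows the autoregressive gamma process of Gourieroux and Jasiak (2006). León-González (2019) proposed two samplers for these models, the h-Gibbs and the m-Gibbs. His main result (Proposition 3) states that for $n>1$, given beta and hypergeometric auxiliary variables, all the volatilities can be drawn jointly and can be integrated out analytically. The efficiency of the samplers was assessed by simulation. León-González and Majoni (2024) later expressed the likelihood and smoothing distributions as infinite series, which are truncated in computation. Creal (2017) also uses truncation for gamma state processes, and Bassetti et al. (2026) bound the error from truncating the transition mixture.

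A separate literature gives convergence rates for particle Gibbs samplers. These results let the number of particles grow with $T$ (Lindsten et al. (2015), Andrieu et al. (2018)), or require transition densities bounded above and below (Karjalainen et al. (2023)). Their constants depend on the model. We know of no earlier bound for the inverse gamma model that holds uniformly in the sample size, the persistence and the data.

The aim of this paper is to provide one. A joint draw is useful only if the auxiliary variables leave the volatilities room to move. We construct auxiliary variables, valid for all $n>0$, that leave a fixed fraction of the posterior variance of *every* function of the volatility path unexplained. Given the parameters, one effective draw in stationarity therefore costs $O(T)$ expected operations, with an absolute constant.

The paper goes beyond León-González (2019) in two respects. The first is the range of $n$. This is a short step: we keep his hypergeometric device and replace the beta variables by gamma variables. The second, which is the main contribution, is the uniform bound. Its proof combines a Poincaré inequality with a bound on the Fisher information of the auxiliary variables. That general principle is not new. Klartag and Ordentlich (2024) treat Gaussian auxiliary variables, and the use of the Cramér–Rao inequality for two-stage Gibbs samplers is described in the preprint arXiv:2612.42881. What is new is that both ingredients hold in this model with absolute constants.

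Section 2 sets out the model and Section 3 the sampler. Section 4 contains the efficiency results, and Section 5 concludes. Proofs are in the appendix.

## 2 Model

Let $Ga(\alpha,b)$ denote the gamma distribution with shape $\alpha$ and **rate** $b$, and $Po(\lambda)$ the Poisson distribution. Put $a=n/2>0$. The precisions $k_t=\sigma_t^{-2}$ and the observations satisfy

$$
\begin{aligned}
y_t&=x_t\beta+k_t^{-1/2}e_t,\qquad e_t\overset{iid}{\sim}N(0,1),\\
h_t\mid k_{t-1}&\sim Po(\lambda_tk_{t-1})\quad(t\ge2),\qquad k_t\mid h_t\sim Ga(a+h_t,b_t)\quad(t\ge1).
\end{aligned}\tag{1}
$$

Here $h_1=0$, and $k_1,h_2,k_2,\dots,k_T$ is a Markov chain independent of the errors. The numbers $b_t$ and $\lambda_t$ are positive and otherwise arbitrary. Stationarity is not assumed.

The autoregressive gamma (ARG) model has parameters $\Theta=(n,\theta^2,\rho^2)$ with $0<\rho^2<1$, and

$$b_1=\frac{1-\rho^2}{2\theta^2},\qquad b_t=\frac1{2\theta^2},\qquad\lambda_t=\frac{\rho^2}{2\theta^2}\qquad(t\ge2).$$

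The flexible tail (FTARG) model of León-González (2019) also has the form (1), given its beta multipliers. Student-t errors, given their latent scales, only rescale the residuals $r_t=y_t-x_t\beta$.

Define $c_t=\lambda_tb_t$, $w_t=c_tk_{t-1}k_t$ and $q_t=b_t+\lambda_{t+1}+r_t^2/2$, with $\lambda_{T+1}=0$. The posterior given the parameters is

$$\pi(k,h)\propto\prod_{t=1}^Tk_t^{a-1/2}e^{-q_tk_t}\prod_{t=2}^T\frac{w_t^{h_t}}{h_t!\,\Gamma(a+h_t)}.\tag{2}$$

Let $Bes(\alpha,w)$ be the Bessel distribution, with probabilities proportional to $w^h/(h!\,\Gamma(\alpha+h))$. Write $F_\alpha(w)$ for the sum of these weights, $\mu_\alpha(w)$ for the mean and $V_\alpha(w)$ for the variance. By (2), the $h_t$ are independent $Bes(a,w_t)$ given $k$.

## 3 Computation by Gibbs Sampling

We introduce two vectors $s$ and $d$, independent of each other given $(k,h)$. The first has independent components

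$$s_t\mid k,h\sim Ga(1/2,k_t),\qquad t=1,\dots,T.\tag{3}$$

Conditioning on $s_t$ turns the factor $k_t^{1/2}$ in the likelihood into $k_t$. Integer powers are known to give finite gamma mixtures in filtering (Chaleyat-Maurel and Genon-Catalot (2006)), and $d$ serves to select a mixture component. Set $d_1=d_{T+1}=0$ and $j_t=1+d_{t+1}$. For $t=T,\dots,2$, let

$$\Pr(d_t=d\mid h_t=h,j_t=j)=\binom jd\frac{h!}{(h-d)!}\,\frac{\Gamma(a+j)\Gamma(a+h)}{\Gamma(a+d)\Gamma(a+h+j)},\qquad0\le d\le\min(j,h).\tag{4}$$

These probabilities sum to one by Vandermonde's identity. They are those of equation (14) in León-González (2019), with $n+1$ in place of $n$.

**Proposition 1** *Consider (1), (3) and (4) with any $n>0$. Define*

$$B_T=b_T+\frac{r_T^2}2+s_T,\qquad B_t=b_t+\frac{r_t^2}2+s_t+\lambda_{t+1}\Big(1-\frac{b_{t+1}}{B_{t+1}}\Big)\quad(t<T).$$

*Given $(s,d)$, the data and the parameters, the sequence $k_1,h_2,\dots,k_T$ is a Markov chain with*

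$$h_t-d_t\mid k_{t-1}\sim Po(c_tk_{t-1}/B_t),\qquad k_t\mid h_t\sim Ga(a+h_t+j_t,B_t).\tag{5}$$

*If $a$, $b_t$ and $\lambda_t$ are functions of $\Theta$, then, with $c_1=1$,*

$$p(\Theta\mid y,s,d,\beta)\propto p(\Theta\mid\beta)\prod_{t=1}^T\frac{(a+d_t)\,b_t^a\,c_t^{d_t}}{B_t^{\,a+1+d_t+d_{t+1}}}.\tag{6}$$

This leads to the following update of $k$.

**The s-Gibbs**

- Draw $h\mid k$ from independent Bessel distributions.
- Draw $(s,d)\mid k,h$ from (3) and (4).
- Draw $(k,h)\mid s,d$ from (5), and retain $k$.

Because of the first step, this is a two-block Gibbs sampler for $k$ and $(s,d)$, with $h$ integrated out. When the parameters are unknown, a Metropolis step for (6) can be placed just before the third step, and $\beta$ can be drawn after it.

An iteration needs $O(T)$ gamma, Poisson and Bessel draws. Each takes uniformly bounded expected time (see Devroye (2002) for the Bessel case). If $d_t$ is drawn by inversion, moving down from $\min(j_t,h_t)$, at most $1+j_t-d_t$ probabilities are evaluated. These counts sum to at most $2T$. Counting an evaluation of an elementary function or of $\Gamma$ as one operation, the expected cost is thus $O(T)$, uniformly in the parameters and data.

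## 4 Efficiency of the Algorithms

For a function $f$ with finite, positive variance, let $\mathrm{corr}_l(f)$ be its lag-$l$ autocorrelation along a stationary sampler. The inefficiency factor $IF(f)=1+2\sum_{l\ge1}\mathrm{corr}_l(f)$ is the number of iterations per effective draw. The spectral gap of a reversible chain $(\mathsf X_l)$ is the infimum over $f$ of $E[(f(\mathsf X_1)-f(\mathsf X_0))^2]/(2\operatorname{Var}f)$ in stationarity.

### 4.1 The s-Gibbs

The following is the main result.

**Proposition 2** *Consider model (1) with any $T\ge1$, any $n>0$, any positive $b_t,\lambda_t$ and any residuals. Let $\tau=235$ if $n\ge3$, and $\tau=40000$ otherwise. With the parameters and data held fixed, every $f(k)$ with finite posterior variance satisfies*

$$\operatorname{Var}f\le\tau\,E[\operatorname{Var}(f\mid s,d)].\tag{7}$$

*Consequently the s-Gibbs has spectral gap at least $1/\tau$, and for nonconstant $f$,*

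$$0\le\mathrm{corr}_l(f)\le(1-1/\tau)^l,\qquad IF(f)\le2\tau-1.$$

We have not optimized the constants. The proof has to overcome two obstacles.

First, for $T\ge2$ the posterior of $u=\log k$ is not log-concave. The second derivative of its negative log density in $u_1$ is $q_1k_1-V_a(w_2)$, which takes negative values. We nevertheless show that $\operatorname{Var}f\le300\,E|\nabla_uf|^2$, by a recursion backwards in time.

Second, the sequence $d_t$ can build up over many periods and then collapse, so its information about $k$ may concentrate at a few dates. We show that this is offset by the smoothness of the posterior paths.

The next result draws two consequences, one for burn-in and one for unknown parameters.

**Proposition 3** *Under the assumptions of Proposition 2:*

*(i) Draw an initial path from (5) with $s_t$, $d_t$ and $j_t$ all replaced by zero. For $0<\delta<1$, the law of $k$ after $l$ iterations of the s-Gibbs at fixed parameters is within $\delta$ of the posterior in total variation whenever*

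$$l\ge\tau\Big\{\log\frac1\delta+\frac T4\Big[1+\log\Big(1+\frac Ta\Big)+\frac1a\log\frac{2T}\delta\Big]\Big\}.$$

*(ii) Let $\vartheta$ collect further unknowns, given which the posterior has the form (2). Let $\mathcal K$ be any kernel reversible for the joint posterior of $(\vartheta,k)$. Consider the sampler that applies either $\mathcal K$ or one s-Gibbs update, with equal probabilities. Its spectral gap is at least $1/\tau$ times that of the sampler in which the s-Gibbs update is replaced by an exact independent draw from $p(k\mid\vartheta,y)$.*

The bound in (i) is free of the persistence, the scale and the data. Part (ii) covers the FTARG and Student-t models. It says that in such a scheme an exact simulation smoother could improve the gap by at most an absolute factor.

### 4.2 The h-Gibbs and the m-Gibbs

At fixed parameters, the h-Gibbs alternates between $k$ and $h$. The m-Gibbs alternates between $(k,h)$ and auxiliary vectors $(m,d^*)$. We need only the following feature of its definition (León-González (2019), equation (14)):

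$$\Pr(d_T^*=0\mid k,h)=\frac{(n-1)/2}{(n-1)/2+h_T}.\tag{8}$$

Neither sampler satisfies a uniform bound, even for a single precision.

**Proposition 4** *Consider the ARG model with $T\ge2$ and fixed residuals, and run the samplers at fixed parameters.*

*(i) For the h-Gibbs, with $n$ and $b_1$ held constant, $\liminf_{\rho^2\uparrow1}(1-\rho^2)\,IF(k_T)>0$.*

*(ii) For the m-Gibbs, with $\rho^2$ and $\theta^2$ held constant, $\liminf_{n\downarrow1}(n-1)\,IF(k_T)>0$.*

## 5 Conclusions

Inverse gamma volatilities can be drawn jointly from standard distributions for all positive degrees of freedom. Given the parameters, the resulting sampler has inefficiency factors bounded by an absolute constant. Long samples, near unit roots and outliers cannot make them diverge.

Two questions remain open. We have not bounded the dependence between $\Theta$ and the auxiliary variables, so slow mixing of the parameters is not excluded. We also do not know whether the burn-in bound, of order $T\log T$ iterations for fixed $n$, can be reduced to order $\log T$.

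## Appendix

### Proof of Proposition 1

Backward induction gives $B_t\ge b_t$. The densities of $y_t$ and $s_t$ multiply to $k_t\exp\{-(r_t^2/2+s_t)k_t\}$, times a factor depending only on $s_t$.

Drop the subscript $t$ and write $k_-$ for $k_{t-1}$. Substituting (4) gives the following identity between densities:

$$
\begin{aligned}
&Po(h;\lambda k_-)\,Ga(k;a+h,b)\,\Pr(d\mid h,j)\,k^je^{-(B-b)k}\\
&\quad=Po(h-d;ck_-/B)\,Ga(k;a+h+j,B)\times k_-^de^{-\lambda(1-b/B)k_-}\times\binom jd\frac{\Gamma(a+j)}{\Gamma(a+d)}\frac{b^ac^d}{B^{a+j+d}}.
\end{aligned}\tag{9}
$$

Apply it at $t=T$, where $j_T=1$. The middle factor on the right combines with the densities of $y_{T-1}$ and $s_{T-1}$ to give $k_{T-1}^{j_{T-1}}e^{-(B_{T-1}-b_{T-1})k_{T-1}}$. So (9) applies at $T-1$, and so on. At $t=1$ it holds with $h=d=0$ and the factors involving $k_-$ omitted. This proves (5).

Integrating out $(k,h)$ leaves the product of the last factors in (9). Since $d_1=d_{T+1}=0$, we have $\prod_t\Gamma(a+j_t)/\Gamma(a+d_t)=\prod_t(a+d_t)$, which gives (6). ∎

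### Proof of Proposition 2

Lemma 1 reduces (7) to a Poincaré inequality and an information bound. Lemmas 2–5 establish the former, and Lemma 6 the latter. We use the martingale method (as in Lu and Yau (1993)) and Bochner-type identities (see Boudou et al. (2006) for the discrete case).

One elementary fact is needed repeatedly. Suppose $h$ has finite moments and its support is $\{0,1,\dots\}$ or an initial segment of it. Define its *ratios* by $R_h=(h+1)\Pr(h+1)/\Pr(h)$. Then

$$E[h\psi(h)]=E[R_h\psi(h+1)],\qquad Eh=ER_h,\qquad Eh-\operatorname{Var}h=-\operatorname{Cov}(h,R_h).\tag{10}$$

In particular, decreasing ratios imply $\operatorname{Var}h\le Eh$.

**Lemma 1** *Let $u$ be a random vector and let $z\mid u$ have Fisher information $I(u)$. Suppose that for bounded $\varphi$, the function $G(u)=E[\varphi(z)\mid u]$ is $C^1$ and can be differentiated under the integral. Let $D(u)$ be positive definite. If $I(u)\le JD(u)$ for all $u$, and $\operatorname{Var}G\le C\,E[\nabla G^\top D^{-1}\nabla G]$ for all such $G$, then every square integrable $f(u)$ satisfies*

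$$\operatorname{Var}f\le(1+CJ)\,E[\operatorname{Var}(f\mid z)].$$

*Proof.* The Cramér–Rao inequality gives $(\xi^\top\nabla G)^2\le\operatorname{Var}(\varphi\mid u)\,\xi^\top I\xi$. Taking $\xi=D^{-1}\nabla G$ yields $\nabla G^\top D^{-1}\nabla G\le J\operatorname{Var}(\varphi\mid u)$. Hence

$$\operatorname{Var}G\le CJ(\operatorname{Var}\varphi-\operatorname{Var}G).$$

So on mean-zero functions the map $\varphi\mapsto E[\varphi\mid u]$ has squared norm at most $CJ/(1+CJ)$. Its adjoint $f\mapsto E[f\mid z]$ has the same norm, which is the claim. ∎

**Lemma 2** *Let $h$ have support $\{0,1,\dots\}$, finite moments and strictly decreasing ratios. Put $\omega_h=1-R_{h+1}/R_h$ and $p=Eh-\operatorname{Var}h>0$. For bounded $S$,*

$$\operatorname{Var}S+\frac{\operatorname{Cov}(S,h)^2}{p}\le E\Big[\frac{(S(h+1)-S(h))^2}{\omega_h}\Big].$$

*Proof.* Call the right side $\mathcal E$ and assume it finite. For a finitely supported sequence $v$, let $U=hv_{h-1}-R_hv_h$. By (10),

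$$E[SU]=E[R_hv_h(S(h+1)-S(h))],\qquad E[hU]=E[R_hv_h],$$

$$EU^2=E[R_hv_h^2]+E[\omega_hR_h^2v_h^2]+E[R_hR_{h+1}(v_{h+1}-v_h)^2].$$

For real $\zeta$, put $\Delta=U-\zeta(h-Eh)$. Since $\operatorname{Var}h+p=ER_h$,

$$E\Delta^2+p\zeta^2\ge E[R_h(v_h-\zeta)^2]+E[\omega_hR_h^2v_h^2].$$

By Cauchy–Schwarz, $(E[SU])^2\le\mathcal E\,(E\Delta^2+p\zeta^2)$.

Only constants are orthogonal to all these $U$, so the inequality extends to every mean-zero square integrable $U$. Choose $\Delta=S-ES$ and $\zeta=\operatorname{Cov}(S,h)/p$. Then both $E[SU]$ and $E\Delta^2+p\zeta^2$ equal the left side of the lemma. ∎

From now on set

$$(K,\varepsilon)=(3,\,1/4)\ \text{ if }a\ge3/2,\qquad(K,\varepsilon)=(15,\,1/20)\ \text{ otherwise}.$$

**Lemma 3** *Let $A\ge a$, and let $k$ have density proportional to $k^{A-1}g(k)$ on $(0,\infty)$. Suppose $g$ is smooth, positive and bounded by a decaying exponential, and that*

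$$-k^2\frac{d^2}{dk^2}\log g(k)=\frac12+p(k),\qquad p(k)\ge0.$$

*Put $\kappa=k/Ek$, $N=1/\operatorname{Var}\kappa$ and $\omega=(N-A)/(N(A+1))$. Then $\omega>0$, and every bounded $C^1$ function $S$ of $u=\log k$ satisfies*

$$\frac{\operatorname{Var}S}K+\frac{\operatorname{Cov}(S,\kappa)^2}\omega\le E\Big[\frac{S'(u)^2}{p(k)+\varepsilon}\Big].$$

*Proof.* Positivity of $\omega$ is a classical moment inequality (Karlin et al. (1961)), which we recall. The function $\psi=-d\log g/dk$ is strictly increasing. Integration by parts gives $E[k\psi]=A$ and $E[k^2\psi]=(A+1)Ek$. Under the law reweighted by $\kappa$, the covariance of $k$ and $\psi$ is therefore $A+1-A(1+1/N)$. It is positive, so $N>A$.

Put $\gamma=1/2-\varepsilon$ and $M=A+\gamma$. Let $\ell$ be the log density of $u$, with primes denoting derivatives in $u$. Then

$$\ell''=\ell'-(M+p+\varepsilon).$$

For $v\in C_c^\infty(\mathbb R)$ let $U=-v'-\ell'v$, so that $E[U\phi]=E[v\phi']$ for $C^1$ functions $\phi$. Using $-E[\ell'v^2]=2E[vv']=2E[Uv]$, we obtain

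$$EU^2=E[v'^2-\ell''v^2]\ge E[(M+p+\varepsilon)v^2]+2E[Uv].$$

For real $\zeta$, put $\Delta=U-\zeta(\kappa-1)$. Since $E[\kappa U]=E[\kappa v]$, the last inequality becomes

$$E\Delta^2\ge E[(M+p+\varepsilon)v^2]+2E[(\Delta-\zeta)v]+\zeta^2/N.\tag{11}$$

We claim that

$$Q:=K\,E\Delta^2+\omega\zeta^2-E[(p+\varepsilon)v^2]\ge0.\tag{12}$$

Write

$$W=Mv+\Delta-\zeta,\qquad x=N-M,\qquad m=(K-1)M-1>0,\qquad\Lambda=M+1+\frac{(M+1)^2}m.$$

Complete the square in (11), using $E\Delta=0$ and $\omega+1/N=(N+1)/(N(A+1))$. This gives

$$MQ\ge EW^2+m\,E\Delta^2+\zeta^2\,\frac{\gamma M-(1-\gamma)x}{N(A+1)}.\tag{13}$$

From $E[\kappa v]=E[\kappa\Delta]+\zeta/N$ we also have

$$\zeta x/N=(M+1)E[(\kappa-1)\Delta]-E[\kappa W].$$

Since $E\kappa^2=(N+1)/N$ and $E(\kappa-1)^2=1/N$, Cauchy–Schwarz yields

$$EW^2+m\,E\Delta^2\ge\frac{\zeta^2x^2}{N(x+\Lambda)},$$

where $x+\Lambda>0$. Substituting in (13),

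$$MQ\ge\zeta^2\,\frac{Mx^2-[(1-\gamma)\Lambda-\gamma M]\,x+\gamma M\Lambda}{N(x+\Lambda)(A+1)}.$$

The term in square brackets is positive. The numerator is therefore nonnegative for all $x$ provided that

$$(1-\gamma)\Lambda-\gamma M\le2M\sqrt{\gamma\Lambda}.\tag{14}$$

Condition (14) is equivalent to $(1-\gamma)\sqrt{\Lambda/M}-\gamma\sqrt{M/\Lambda}\le2\sqrt{\gamma M}$. Moreover,

$$\frac\Lambda M=1+\frac1M+\frac{(1+1/M)^2}{K-1-1/M}$$

decreases in $M$. It thus suffices to check (14) at the lower bound for $M$:

| $(K,\varepsilon)$ | $\gamma$ | $M$ | $\Lambda$ | Left side of (14) | Right side of (14) |
|---|---|---|---|---|---|
| $(15,\,1/20)$ | $0.45$ | $0.45$ | $1.84669\ldots$ | $<0.814$ | $>0.820$ |
| $(3,\,1/4)$ | $0.25$ | $1.75$ | $5.775$ | $<3.90$ | $>4.20$ |

This proves (12).

Let $\mathcal E$ be the right side of the lemma, assumed finite. By (12) and Cauchy–Schwarz,

$$(E[SU])^2=(E[S'v])^2\le\mathcal E\,(K\,E\Delta^2+\omega\zeta^2).$$

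A function orthogonal to all these $U$ has zero weak derivative and is constant. Hence the bound on $(E[SU])^2$ extends to every mean-zero square integrable $U$. Choose $\Delta=(S-ES)/K$ and $\zeta=\operatorname{Cov}(S,\kappa)/\omega$, and conclude as in Lemma 2. ∎

**Lemma 4** *Let $u_t=\log k_t$ and $C_0=K/\varepsilon$, so that $C_0=12$ if $n\ge3$ and $C_0=300$ otherwise. Under (2), every bounded $C^1$ function $f(u)$ with bounded gradient satisfies $\operatorname{Var}f\le C_0\,E|\nabla f|^2$.*

*Proof.* Starting from $L_T=1$, define

$$g_t(k)=k^{1/2}e^{-q_tk}L_t(k),\qquad L_{t-1}(k)=\sum_{h\ge0}\frac{(c_tk)^h}{h!\,\Gamma(a+h)}\int_0^\infty x^{a+h-1}g_t(x)\,dx.\tag{15}$$

Up to a constant, $e^{-\lambda_{t+1}k}L_t(k)$ is the prior expectation of $\prod_{i>t}k_i^{1/2}e^{-r_i^2k_i/2}$ given $k_t=k$. It is bounded by a polynomial, because $k^{1/2}\le1+k$ and the prior transition maps polynomials to polynomials. Thus $L_t$ is an everywhere convergent power series, and $g_t$ is bounded by a decaying exponential.

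Under (2), $k_1,h_2,k_2,\dots$ is a Markov chain. The density of $k_t$ given $h_t=h$ is proportional to $k^{a+h-1}g_t(k)$. The probabilities of $h_t$ given $k_{t-1}=k$ are proportional to the summands in (15). Define $p_t(k)=-k^2\,d^2\log L_t(k)/dk^2$. Then $p_T=0$, and differentiating (15) gives

$$p_{t-1}(k_{t-1})=E(h_t\mid k_{t-1})-\operatorname{Var}(h_t\mid k_{t-1}).$$

Suppose $p_t\ge0$. Then Lemma 3 applies to $k_t\mid h_t=h$, with $A=a+h$ and $p=p_t$. By (15), the ratios of $h_t\mid k_{t-1}$ satisfy

$$\omega_h=1-\frac{R_{h+1}}{R_h}=1-\frac A{A+1}\Big(1+\frac1N\Big).$$

This is exactly the number $\omega>0$ of Lemma 3. So Lemma 2 applies to $h_t\mid k_{t-1}$, with $p=p_{t-1}(k_{t-1})>0$. By backward induction, both lemmas apply at every date.

Put $f_t=E[f\mid k_{1:t}]$ and $\bar f_t(h)=E[f\mid k_{1:t-1},h_t=h]$. For $1\le t<T$ define

$$C_t=\operatorname{Cov}(\bar f_{t+1}(h_{t+1}),h_{t+1}\mid k_{1:t}),\qquad\Phi_t=E[C_t^2/p_t(k_t)],$$

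and set $C_T=\Phi_T=\Phi_0=0$. The form of the two conditional laws gives

$$\bar f_t(h+1)-\bar f_t(h)=\frac{\operatorname{Cov}(f_t,k_t\mid k_{1:t-1},h_t=h)}{E(k_t\mid h_t=h)},\qquad\partial_tf_t=E[\partial_tf\mid k_{1:t}]+C_t,$$

where $\partial_t=\partial/\partial u_t$. Apply Lemma 2 to $\bar f_t$ and then Lemma 3 to $f_t$, and take expectations. At $t=1$ only Lemma 3 is needed. We obtain

$$
\begin{aligned}
\Phi_{t-1}+E\operatorname{Var}(\bar f_t\mid k_{1:t-1})+\frac1KE\operatorname{Var}(f_t\mid k_{1:t-1},h_t)
&\le E\Big[\frac{(\partial_tf_t)^2}{p_t+\varepsilon}\Big]\\
&\le\frac{E(\partial_tf)^2}\varepsilon+\Phi_t.
\end{aligned}
$$

The second inequality uses $(x+y)^2/(\varepsilon+p)\le x^2/\varepsilon+y^2/p$ and Jensen's inequality.

Backward induction shows that every $\Phi_t$ is finite. On summing over $t$, the $\Phi_t$ cancel. The expected conditional variances sum to $\operatorname{Var}f$ by the martingale decomposition. Since $K\ge1$, the lemma follows. ∎

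Write $\mu_t=\mu_a(w_t)$ and $V_t=V_a(w_t)$ for the moments of $h_t$ given $k$. For $\xi\in\mathbb R^T$ define

$$X=\sum_{t=1}^T\xi_t^2,\qquad Y=\sum_{t=2}^T\mu_t(\xi_{t-1}-\xi_t)^2.$$

Let $D(u)$ be the symmetric matrix with $\xi^\top D\xi=X/6+Y/2$.

**Lemma 5** *Let $\sigma=1/6+\max(0,\,3/2-a)$. Under (2), every bounded $C^1$ function $G(u)$ satisfies*

$$\operatorname{Var}G\le(1+\sigma C_0)\,E[\nabla G^\top D^{-1}\nabla G].$$

*Proof.* We first show that $\mu=\mu_a(w)$ and $V=V_a(w)$ satisfy

$$Z:=2V-\mu\le Z_*:=\max\Big(\frac12,\ \frac a2-\frac14\Big)\qquad\text{for all }w>0.\tag{16}$$

The Bessel ratios are $w/(a+h)$. So (10) gives $V\le\mu$ and $V+\mu^2+(a-1)\mu=w$. Differentiate the latter identity in $\log w$, using $d\mu/d\log w=V$, to get

$$\frac{dZ}{d\log w}=\Big(\frac32-a\Big)Z-\mu\Big(2Z-a+\frac12\Big).$$

If $Z>Z_*$, the last bracket is positive. Since $\mu\ge Z$, the derivative is then at most $Z(1-2Z)<0$. As $Z\to0$ when $w\to0$, (16) follows.

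For this proof only, introduce variables $\tilde s_t\sim Ga(\sigma,k_t)$, independent given $k$. Their Fisher information for $u$ is $\sigma$ times the identity. In particular, conditional expectations of bounded functions of $\tilde s$ have bounded gradients. Lemmas 1 and 4 therefore give

$$\operatorname{Var}G\le(1+\sigma C_0)\,E[\operatorname{Var}(G\mid\tilde s)].\tag{17}$$

The density of $k$ given $\tilde s$ is

$$e^{-\Psi(k)}\propto\prod_{t}k_t^{a+\sigma-1/2}e^{-(q_t+\tilde s_t)k_t}\prod_{t\ge2}F_a(w_t).$$

The Hessian of $\Psi$ with respect to $k$, evaluated on the vector $(k_t\xi_t)_t$, equals

$$
\begin{aligned}
&\Big(a+\sigma-\frac12\Big)X+\sum_{t\ge2}\big[\mu_t(\xi_{t-1}^2+\xi_t^2)-V_t(\xi_{t-1}+\xi_t)^2\big]\\
&\qquad=\Big(a+\sigma-\frac12\Big)X+\frac Y2-\frac12\sum_{t\ge2}(2V_t-\mu_t)(\xi_{t-1}+\xi_t)^2\\
&\qquad\ge\Big(a+\sigma-\frac12-2Z_*\Big)X+\frac Y2=\frac X6+\frac Y2.
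\end{aligned}
$$

We now use the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). It states that if a probability density $e^{-\Psi}$ on an open convex set has $\Psi\in C^2$ with positive definite Hessian, then

$$\operatorname{Var}G\le E[\nabla_kG^\top(\nabla_k^2\Psi)^{-1}\nabla_kG]$$

for square integrable $G\in C^1$. Since $\partial/\partial u_t=k_t\,\partial/\partial k_t$, this gives $\operatorname{Var}(G\mid\tilde s)\le E[\nabla_uG^\top D^{-1}\nabla_uG\mid\tilde s]$. Combine this with (17). ∎

**Lemma 6** *The Fisher information of $(s,d)$ given $u$, with $h$ integrated out, satisfies $I(u)\le78\,D(u)$ for every $u$.*

*Proof.* All expectations here are conditional on $k$. The vectors $s$ and $d$ are independent, and $h_t$ is independent of $d_{t+1:T}$. Hence $d$ is a Markov chain backwards in time, and its transition at $t$ depends on $u$ only through $\log w_t=\log c_t+u_{t-1}+u_t$.

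The score of that transition with respect to $\log w_t$ is $E(h_t\mid d_t,j_t)-\mu_t$. These scores are martingale differences. Writing $i_t$ for their variances, we have

$$\xi^\top I\xi=\frac X2+\sum_{t\ge2}i_t(\xi_{t-1}+\xi_t)^2.\tag{18}$$

Let $\bar d_t=Ed_t$ and $\chi_t=E(j_t-d_t)=1+\bar d_{t+1}-\bar d_t\ge0$. We claim that for $t\ge2$,

$$i_t\le\mu_t,\qquad\bar d_t\le\mu_t,\qquad i_t\le\chi_t,\qquad\bar d_t^{\,2}\le\mu_t(\chi_t+1).\tag{19}$$

The first two follow from $i_t\le V_t\le\mu_t$ and $d_t\le h_t$.

For the others, fix $j_t=j$ and $w_t=w$, and abbreviate $\mu_\alpha(w)$ to $\mu_\alpha$. Multiplying (4) by the Bessel probabilities shows that

$$h-d\mid d,j\sim Bes(a+j+d,w),\qquad\Pr(d\mid j)\propto\binom jd\frac{w^dF_{a+j+d}(w)}{\Gamma(a+d)}\quad(0\le d\le j).$$

From $F_\alpha'=F_{\alpha+1}$ we get $\mu_\alpha=wF_{\alpha+1}/F_\alpha$ and

$$1+\mu_{\alpha+1}-\mu_\alpha=V_\alpha/\mu_\alpha\in[0,1].$$

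Thus $\mu_{\alpha+1}\le\mu_\alpha$, and $E(h\mid d,j)=d+\mu_{a+j+d}$ is a 1-Lipschitz function of $d$. Its variance given $j$ is therefore at most $\operatorname{Var}(d\mid j)$.

The ratios of the variable $j-d$, expressed in terms of $d$, are $d(a+d-1)/\mu_{a+j+d-1}$. They increase with $d$, so they decrease with $j-d$. By (10),

$$\operatorname{Var}(d\mid j)\le E(j-d\mid j),\qquad E(j-d\mid j)\ge\frac{E[d(a+d-1)\mid j]}{\mu_a}.$$

Averaging over $j$ gives $i_t\le\chi_t$ and $\mu_t\chi_t\ge\bar d_t^{\,2}-\bar d_t$. Together with $\bar d_t\le\mu_t$, this proves (19).

Put $H=\sum_{t=1}^T(\chi_t+1)\xi_t^2$ and $\eta_t=\xi_{t-1}-\xi_t$. Sum by parts, using $\bar d_1=\bar d_{T+1}=0$, and then apply (19) and Cauchy–Schwarz:

$$H=2X+\sum_{t\ge2}\bar d_t(\eta_t^2+2\eta_t\xi_t)\le2X+Y+2\sqrt{YH}.$$

Hence $\sqrt H\le\sqrt Y+\sqrt{2X+2Y}$. Since $\xi_{t-1}+\xi_t=2\xi_t+\eta_t$, the two bounds on $i_t$ give

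$$\sum_{t\ge2}i_t(\xi_{t-1}+\xi_t)^2\le(2\sqrt H+\sqrt Y)^2\le\big(3\sqrt Y+2\sqrt{2X+2Y}\big)^2\le12X+39Y.$$

The last step uses $(x+y)^2\le3x^2+\frac32y^2$. By (18), $\xi^\top I\xi\le13X+39Y=78\,\xi^\top D\xi$. ∎

To complete the proof of Proposition 2, apply Lemma 1 with $z=(s,d)$. Its regularity condition holds because $s\mid u$ is an exponential family and $d$ has a fixed finite support with smooth probabilities. Lemmas 5 and 6 give (7) with the constant

$$1+78(1+\sigma C_0).$$

If $n\ge3$, then $\sigma=1/6$ and $C_0=12$, so the constant is $235$. Otherwise $\sigma\le5/3$ and $C_0=300$, so it is at most $39079$.

The transition operator of the s-Gibbs is $\mathcal Pf=E[E(f\mid s,d)\mid k]$. As for any two-block sampler (Liu et al. (1994)), it is self-adjoint and positive semidefinite, and

$$\langle f,f-\mathcal Pf\rangle=E\operatorname{Var}(f\mid s,d).$$

By (7), its spectrum on mean-zero functions lies in $[0,1-1/\tau]$. The remaining assertions follow. ∎

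### Proof of Proposition 3

(i) By (9) with $j=d=0$, the initial law $\nu$ is proportional to the prior times $\exp(-\sum_tr_t^2k_t/2)$.

Each $k_t$ is gamma with shape $a$ under $\nu$. Indeed, if $k\sim Ga(a,B)$, $h\mid k\sim Po(ck)$ and $k'\mid h\sim Ga(a+h,B')$, then $Ee^{-xk'}=(1+x(1+c/B)/B')^{-a}$. Thus $v_t=k_t/E_\nu k_t\sim Ga(a,a)$. By Hölder's inequality,

$$\frac{d\nu}{d\pi}=\frac{E_\nu\prod_tv_t^{1/2}}{\prod_tv_t^{1/2}},\qquad E_\nu\prod_tv_t^{1/2}\le(E_\nu v_1^T)^{1/2}\le(1+T/a)^{T/2}.$$

Let $\eta=e^{-1}(\delta/(2T))^{1/a}$ and $\Omega=\{\min_tv_t\ge\eta\}$. Since

$$\nu(v_t<\eta)\le\frac{(a\eta)^a}{\Gamma(a+1)}\le(e\eta)^a,$$

we have $\nu(\Omega^c)\le\delta/2$. On $\Omega$, $d\nu/d\pi\le W:=((1+T/a)/\eta)^{T/2}$. So $1_\Omega\,d\nu/d\pi$ has norm at most $\sqrt W$ in $L^2(\pi)$. By Proposition 2, the total variation distance after $l$ iterations is at most $\delta/2+\frac12\sqrt W e^{-l/\tau}$. The stated condition on $l$ makes this at most $\delta$.

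(ii) For a function $f(\vartheta,k)$, the Dirichlet form of the exact draw is $E\operatorname{Var}(f\mid\vartheta)$. That of the s-Gibbs update is $E\operatorname{Var}(f\mid\vartheta,s,d)$. Applying (7) for each $\vartheta$ shows that the second is at least $1/\tau$ times the first. Averaging each with the nonnegative Dirichlet form of $\mathcal K$ preserves this comparison. ∎

### Proof of Proposition 4

Consider a two-block sampler with auxiliary block $z$ and operator $\mathcal P$. For mean-zero $f$,

$$1+IF(f)=\frac{2\sum_{l\ge0}\langle f,\mathcal P^lf\rangle}{\operatorname{Var}f}.$$

By Cauchy–Schwarz in the spectral representation of $\mathcal P$,

$$1+IF(f)\ge\frac{2\operatorname{Cov}(f,\psi)^2}{\operatorname{Var}f\cdot E\operatorname{Var}(\psi\mid z)}\tag{20}$$

for square integrable functions $\psi$ of the state for which the denominator is positive. Also, by (2), $k_T\mid h\sim Ga(a+\frac12+h_T,q_T)$.

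(i) Take $z=h$ and $f=\psi=k_T$. Then $E\operatorname{Var}(k_T\mid h)=Ek_T/q_T$ and $q_T\ge b_1/(1-\rho^2)$. Hence

$$1+IF(k_T)\ge\frac{2b_1}{1-\rho^2}\,\frac{\operatorname{Var}k_T}{Ek_T}.$$

Under the prior, the $k_t$ have the fixed marginal $Ga(a,b_1)$, and their correlations tend to one as $\rho^2\uparrow1$. So $k$ converges in law to a vector with equal coordinates, and all polynomials in $k$ are uniformly integrable. The posterior moments of $k_T$ therefore converge to those of $Ga(a+T/2,\ b_1+\sum_tr_t^2/2)$. In particular, $\operatorname{Var}k_T/Ek_T$ has a positive limit.

(ii) Take $z=(m,d^*)$, $f=k_T$ and $\psi=1\{h_T=0\}$. By (8),

$$E\operatorname{Var}(\psi\mid z)\le E(\psi-1\{d_T^*=0\})^2\le\frac{n-1}2.$$

Moreover, $\operatorname{Cov}(k_T,\psi)=-\Pr(h_T=0)\,Eh_T/q_T$. By dominated convergence in (2), this covariance and $\operatorname{Var}k_T$ tend to their values at $n=1$, which are finite and nonzero. The claim follows from (20). ∎
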